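# CURVES OF FINITE LENGTH IN THE FORMULA FOR THE NORMAL CONE TO SUBLEVEL SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Phi$ be a lower semicontinuous convex function on a reflexive Banach space $X$, finite at $\overline x$, and let $S=[\Phi\le\Phi(\overline x)]$. Cabot and Thibault proved that every $v\in N_S(\overline x)$ is a limit of nonnegative multiples of subgradients of $\Phi$ along a sequence tending to $\overline x$. We show that the sequence can be replaced by a curve of finite length, and we determine exactly how accurate such a curve can be. Let $\dim X\ge2$, and let $\omega$ be nondecreasing, positive on $]0,+\infty[$, with $\omega(0)=\omega(0^+)=0$. A curve of finite length issuing from $\overline x$ and satisfying

$$d\big(v,\mathbb R_+\partial\Phi(x(t))\big)\le\omega(\|x(t)-\overline x\|),\qquad t>0,$$

exists for all $\Phi$, $\overline x$ and $v$ if and only if $\int_0^1dr/\omega(r)<+\infty$. When the integral diverges, one convex function of class $\mathcal C^\infty$ on the plane is a counterexample for all nonzero normals at once. As an application, we obtain a smooth convex function on the plane whose nonconstant Tikhonov paths all have infinite length.

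*2020 Mathematics Subject Classification.* Primary 49J52, 52A41; Secondary 90C25.

*Key words and phrases.* Convex function, sublevel set, normal cone, curve selection, finite length, Tikhonov path.

## 1. Introduction

Let $\Phi$ be a continuous convex function on a Banach space $X$, and let $S=[\Phi\le\Phi(\overline x)]$. Under the Slater condition, the normals to $S$ at $\overline x$ are the nonnegative multiples of the subgradients of $\Phi$ at $\overline x$. This description can fail when $\overline x$ minimizes $\Phi$. Cabot and Thibault [5] repaired it by using nearby points: if $X$ is reflexive and $\Phi$ is convex and lower semicontinuous, then

$$N_S(\overline x)=\limsup_{x\to\overline x}\mathbb R_+\partial\Phi(x).\tag{1.1}$$

No qualification condition is involved. Extensions to locally convex spaces and to suprema of functions are due to Hantoute and Svensson [8]; see also the recent work of Caro, Correa and Hantoute [6].

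Formula (1.1) reaches a normal $v$ along a sequence. If $\Phi$ is a polynomial on $\mathbb R^N$, the curve selection lemma [1] turns this sequence into an analytic arc. We ask how much of this improvement follows from convexity alone.

By a *modulus* we mean a nondecreasing function $\omega:\mathbb R_+\to\mathbb R_+$, positive on $]0,+\infty[$, with $\omega(0)=\omega(0^+)=0$. An *$\omega$-curve* for $(\Phi,\overline x,v)$ is a continuous map $x:[0,1]\to X$ such that $x(0)=\overline x$ and

$$d\big(v,\mathbb R_+\partial\Phi(x(t))\big)\le\omega(\|x(t)-\overline x\|)\qquad\text{for every }t\in\,]0,1].\tag{1.2}$$

There is a natural candidate when $X$ is a Hilbert space and $\overline x$ minimizes $\Phi$. The Tikhonov path

$$x_\mu=\operatorname{argmin}\Big\{\mu\Phi+\tfrac12\|\cdot-\overline x-v\|^2\Big\}$$

tends to $\overline x$ as $\mu\to+\infty$, and $v+\overline x-x_\mu\in\mu\,\partial\Phi(x_\mu)$. It therefore gives an $\omega$-curve with $\omega(r)=r$. However, Torralba [11] showed that a Tikhonov path in the plane may have infinite length. Bolte and Pauwels [3] obtained examples of class $\mathcal C^k$ for each finite $k$. These examples concern one particular path, and do not decide whether some other curve of finite length realizes (1.1).

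We prove that such a curve always exists, and we find the exact limit on its accuracy. In every reflexive space of dimension at least two,

$$\begin{gathered}\text{for all }\Phi\text{ and }\overline x\text{, every }v\in N_S(\overline x)\text{ has an }\omega\text{-curve of finite length}\\ \iff\quad\int_0^1\frac{dr}{\omega(r)}<+\infty.\end{gathered}\tag{1.3}$$

Thus an error of order $r\log^{1+\varepsilon}(1/r)$ at distance $r$ can always be achieved, while an error of order $r\log(1/r)$ cannot. The restriction comes from the length alone, since continuous $\omega$-curves exist for every modulus. All this remains true in nonreflexive Banach spaces if $v$ ranges over the right member of (1.1).

The counterexample is a convex function of class $\mathcal C^\infty$ on $\mathbb R^2$, and it works for every $v\ne0$. It also excludes two further features of analytic arcs. A curve realizing (1.1) cannot in general be chosen with a tangent at $\overline x$. Nor can one require both finite length and finite variation of the gradient direction.

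Section 2 collects the known results that we use. In Section 3 we join points of bounded slope by short curves of bounded slope. The curves in (1.3) are constructed in Section 4, and the planar counterexample in Section 5. Section 6 completes the proof of (1.3), and Section 7 gives the application to penalization paths.

## 2. Notation and preliminary results

Throughout, $X$ is a real Banach space and $\mathbb B^*$ is the closed unit ball of $X^*$. We write $\Gamma_0(X)$ for the set of proper lower semicontinuous convex functions from $X$ to $\mathbb R\cup\{+\infty\}$, and we set $d(v,\emptyset)=+\infty$. The right member of (1.1) consists of the norm limits of sequences $\nu_nx_n^*$ with $\nu_n\ge0$, $x_n^*\in\partial\Phi(x_n)$ and $x_n\to\overline x$.

We freely use the rule $\partial(g+h)=\partial g+\partial h$ for $g\in\Gamma_0(X)$ and $h$ convex and continuous. The *slope* of $g\in\Gamma_0(X)$ is $|\partial g|(x)=d(0,\partial g(x))$. This distance is attained when it is finite. For $R\ge0$, the sum rule gives

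$$|\partial g|(x)\le R\iff g(x)\le g(y)+R\|y-x\|\quad\text{for all }y\in X.\tag{2.1}$$

In particular, the slope is lower semicontinuous.

**Theorem 2.1** ([5, Theorem 3.1]). *If $X$ is reflexive, $\Phi\in\Gamma_0(X)$ and $\overline x\in\operatorname{dom}\Phi$, then (1.1) holds for $S=[\Phi\le\Phi(\overline x)]$.*

**Theorem 2.2** (Ekeland [7]). *Let $g\in\Gamma_0(X)$ be bounded from below, let $a\in\operatorname{dom}g$ and let $\theta>0$. There is $c\in X$ such that*

$$g(c)+\theta\|c-a\|\le g(a)\qquad\text{and}\qquad g(c)\le g(y)+\theta\|y-c\|\quad\text{for all }y\in X.$$

*In particular, $|\partial g|(c)\le\theta$.*

We also need an elementary chain rule. Let $I$ be $\mathbb R$ or $]-\infty,0[$, and let $\varphi:I\to\mathbb R$ be convex and of class $\mathcal C^1$, with $\varphi'>0$. If $I=\,]-\infty,0[$, assume that $\varphi'(0^-)=+\infty$, and set $\varphi(0)=\varphi(0^-)$ and $\varphi=+\infty$ on $]0,+\infty[$. In both cases set $\varphi(+\infty)=+\infty$.

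**Lemma 2.3.** *Suppose that $g\in\Gamma_0(X)$ takes a value in $I$. Then $\varphi\circ g\in\Gamma_0(X)$ and*

$$\partial(\varphi\circ g)(x)=\begin{cases}\varphi'(g(x))\,\partial g(x)&\text{if }g(x)\in I,\\ \emptyset&\text{otherwise.}\end{cases}$$

*Proof.* The composition is proper and convex. Its nonempty sublevel sets are sublevel sets of $g$, so they are closed.

Let $g(x)\in I$ and $d\in X$. Either $g(x+td)=+\infty$ for all $t>0$, or $g(x+td)\to g(x)$ as $t\downarrow0$. In both cases the directional derivatives satisfy $(\varphi\circ g)'(x;d)=\varphi'(g(x))\,g'(x;d)$, which gives the first formula.

The only other points where $\varphi\circ g$ can be finite are those with $g(x)=0\notin I$. Choose $y$ with $g(y)<0$. Since $(\varphi\circ g)(x+t(y-x))\le\varphi(tg(y))$ for $0<t<1$, the derivative in the direction $y-x$ is $-\infty$. Hence the subdifferential is empty. □

## 3. Short curves along which the slope stays bounded

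Veselý [12] proved that the domain of the subdifferential of $g\in\Gamma_0(X)$ is pathwise connected. We need a path with control on both its length and the slope. In a Hilbert space, resolvents provide such paths. The following argument works in any Banach space.

**Proposition 3.1.** *Let $g\in\Gamma_0(X)$ and $R>0$. Any two points $a,b$ of $[\,|\partial g|\le R\,]$ are joined by a curve of length at most $3\|a-b\|$ contained in $[\,|\partial g|\le4R\,]$.*

The proof adapts the classical construction of curves from approximate midpoints. A *link* is a pair of points $(a,a^*)$, $(b,b^*)$ of the graph of $\partial g$. Its *length* is $\|a-b\|$ and its *height* is $\max\{\|a^*\|,\|b^*\|\}$. Its *defect* is the smaller of the two nonnegative numbers

$$g(a)-g(b)-\langle b^*,a-b\rangle,\qquad g(b)-g(a)-\langle a^*,b-a\rangle.\tag{3.1}$$

A *chain* is a finite sequence of points of the graph. Its length and defect are the sums of those of its consecutive links. Its height is the largest height of these links, and its *mesh* is their largest length.

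**Lemma 3.2.** *Consider a link of length $\ell$, height $R$ and defect $D$, and let $\kappa,\eta>0$. Its endpoints are joined by a chain of length at most $\ell+D/\kappa$, height at most $R+2\kappa$ and defect at most $\eta$.*

*Proof.* We obtain the bound on the height by keeping all subgradients within $2\kappa$ of the segment $[a^*,b^*]$. This property, like lengths and defects, is unaffected by adding a continuous affine function to $g$. After exchanging the endpoints if necessary, we may therefore assume that

$$b^*=0,\qquad g(b)=\min g=0,\qquad g(a)=D.\tag{3.2}$$

Fix an integer $n\ge1$. For $0\le k\le n$, set $s_k=1-k/n$ and

$$G=g+\kappa\|\cdot-b\|,\qquad p_k(y)=\kappa\|y\|+s_k\max\{\langle a^*,y\rangle,0\}.$$

Starting from $x_0=a$, we choose $x_1,\dots,x_n$ such that

$$G(x_k)+p_k(x_{k-1}-x_k)\le G(x_{k-1}),\tag{3.3}$$

$$G(x_k)\le G(y)+p_k(x_k-y)\quad\text{for all }y\in X.\tag{3.4}$$

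To do so, apply Theorem 2.2 with $\theta=1$ to $G-\frac{s_k}2a^*$, using the equivalent norm $\kappa\|\cdot\|+\frac{s_k}2|\langle a^*,\cdot\rangle|$. This function is bounded from below because both $g$ and $g-a^*$ are.

By (3.4) and the sum rule, there are $x_k^*\in\partial g(x_k)$ and $e_k^*\in\partial(\kappa\|\cdot-b\|)(x_k)$ with

$$x_k^*+e_k^*\in\partial p_k(0)=s_k[0,a^*]+\kappa\mathbb B^*.$$

This also holds for $k=0$ with $x_0^*=a^*$. Hence $x_k^*\in[0,a^*]+2\kappa\mathbb B^*$ for all $k$.

Consider the chain $(x_0,x_0^*),\dots,(x_n,x_n^*),(b,0)$. Taking $k=n$ and $y=b$ in (3.4) gives $g(x_n)=0$. Thus the last link has defect zero, and $G(x_n)=\kappa\|x_n-b\|$. Summing (3.3), we find that the whole chain has length at most $G(a)/\kappa=\ell+D/\kappa$.

For $k<n$, we have

$$\begin{aligned}g(x_{k+1})-g(x_k)-\langle x_k^*,x_{k+1}-x_k\rangle&\le G(x_{k+1})-G(x_k)+\langle x_k^*+e_k^*,x_k-x_{k+1}\rangle\\&\le(p_k-p_{k+1})(x_k-x_{k+1})\\&\le\frac{\|a^*\|}n\|x_k-x_{k+1}\|.\end{aligned}$$

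The total defect is at most $\|a^*\|(\ell+D/\kappa)/n$, which is less than $\eta$ for large $n$. □

**Lemma 3.3.** *In the setting of Lemma 3.2, let $\kappa\le1$. The endpoints are also joined by a chain of height at most $R+3\kappa$ and defect at most $\eta$ which is the concatenation of two chains, each of length at most*

$$(1+\kappa)\frac\ell2+\frac{2D}{\kappa^2}.$$

*Proof.* Normalize as in (3.2) and put $m=(a+b)/2$, so that $g(m)\le D/2$. Theorem 2.2 gives $c$ and $c^*\in\partial g(c)$ with

$$g(c)\le\frac D2,\qquad\|c-m\|\le\frac D{2\kappa^2},\qquad\|c^*-b^*\|\le\kappa^2.$$

The links from $(a,a^*)$ to $(c,c^*)$ and from $(c,c^*)$ to $(b,b^*)$ have length at most $\ell'=\ell/2+D/(2\kappa^2)$ and defect at most $D+\kappa^2\ell'$. For the original function, their height is at most $R+\kappa^2$.

Apply Lemma 3.2 to each of them, with $\eta/2$ in place of $\eta$. The resulting lengths are at most $(1+\kappa)\ell'+D/\kappa$, which gives the stated bound. □

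*Proof of Proposition 3.1.* We may assume that $R=1$ and $\ell:=\|a-b\|>0$. Choose subgradients $a^*$ at $a$ and $b^*$ at $b$ in $\mathbb B^*$. The two numbers in (3.1) add up to $\langle a^*-b^*,a-b\rangle\le2\ell$, so this link has defect at most $\ell$.

Put $\kappa_j=2^{-j-5}$ for $j\ge0$. Lemma 3.2 with $\kappa=1$ gives a chain $C_0$ of length at most $2\ell$, height at most $3$ and defect at most $\kappa_0^3\ell$. Given a chain $C_j$ of defect at most $\kappa_j^3\ell$, replace each of its links using Lemma 3.3 with $\kappa=\kappa_j$. Choose $\eta$ so small that the new chain $C_{j+1}$ has defect at most $\kappa_{j+1}^3\ell$.

The length $L_j\ge\ell$, height $R_j$ and mesh $M_j$ of $C_j$ satisfy

$$L_{j+1}\le(1+\kappa_j)L_j+4\kappa_j\ell\le(1+5\kappa_j)L_j,$$

$$R_{j+1}\le R_j+3\kappa_j,\qquad M_{j+1}\le\tfrac34M_j+2\kappa_j\ell.$$

Since $\sum\kappa_j=1/16$, it follows that $L_j\le2e^{5/16}\ell<3\ell$, that $R_j<4$, and that $\sum M_j<+\infty$.

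Let $c_j:[0,1]\to X$ be the polygonal line through the first components of $C_j$. Parametrize $c_{j+1}$ so that it visits the vertices of $c_j$ at the same times as $c_j$. Comparing each link with the chain that replaces it, we get

$$\|c_{j+1}-c_j\|_\infty\le\tfrac52M_j+4\kappa_j\ell.$$

Hence $c_j$ converges uniformly to a curve $c$ from $a$ to $b$, of length at most $3\ell$. As $M_j\to0$, every point of $c$ is a limit of vertices. Lower semicontinuity of the slope gives $|\partial g|\le4$ along $c$. □

## 4. A curve version of the formula for the normal cone

**Theorem 4.1.** *Let $X$ be a Banach space, $\Phi\in\Gamma_0(X)$, $\overline x\in\operatorname{dom}\Phi$ and*

$$v\in\limsup_{x\to\overline x}\mathbb R_+\partial\Phi(x).$$

*For every modulus $\omega$, there is an $\omega$-curve for $(\Phi,\overline x,v)$. If $\int_0^1dr/\omega(r)<+\infty$, it can be chosen of finite length. In particular, if $X$ is reflexive, these conclusions hold for every normal $v$ to $[\Phi\le\Phi(\overline x)]$ at $\overline x$.*

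The idea is to follow approximate minimizers of a penalized function while the penalty parameter *decreases*. Every displacement is then paid for by a decrease in value. This telescoping estimate is familiar from incremental schemes for rate-independent systems [9]. To make the accuracy depend on the value, we reparametrize the values, as is done for the Kurdyka–Łojasiewicz inequality [2].

Let $f:X\to\mathbb R$ be convex and $2$-Lipschitz, let $\Psi\in\Gamma_0(X)$ be nonnegative, and put

$$g_\mu=f+\mu\Psi,\qquad\mu>0.$$

Let $I$ and $\varphi$ be as in Lemma 2.3. The function $\varepsilon=1/\varphi'$ is positive and nonincreasing on $I$. Set

$$Z_\mu(R)=\big\{x:\ g_\mu(x)\in I,\ |\partial g_\mu|(x)\le R\,\varepsilon(g_\mu(x))\big\}.$$

If $g_\mu$ takes a value in $I$, then $Z_\mu(R)$ is exactly the set where the convex function $F_\mu=\varphi\circ g_\mu$ has slope at most $R$.

**Lemma 4.2.** *Let $0<\alpha<\beta$, $a\in Z_\beta(1)$ and $b\in Z_\alpha(1)$. Assume that $g_\alpha$ is bounded from below, and put*

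$$V=\varphi(g_\beta(a))-\varphi(\inf g_\alpha).$$

*Then $a$ and $b$ are joined by a curve of length at most $6V+3\|a-b\|$ contained in $\bigcup_{\alpha\le\mu\le\beta}Z_\mu(8)$.*

*Proof.* Choose $\beta=\mu_0>\dots>\mu_n=\alpha$ such that the ratios $q_k=\mu_{k+1}/\mu_k$ satisfy $2(1-q_k)\le\varepsilon(g_\beta(a))$. Starting from $x_0=a$, we construct $x_k\in Z_{\mu_k}(1)$ with $g_{\mu_k}(x_k)\le g_\beta(a)$.

Suppose that $x_k$ is given. Since $g_{\mu_{k+1}}=q_kg_{\mu_k}+(1-q_k)f$ and $g_{\mu_{k+1}}\le g_{\mu_k}$, we have

$$|\partial g_{\mu_{k+1}}|(x_k)\le\varepsilon(g_{\mu_k}(x_k))+2(1-q_k)\le2\,\varepsilon(g_{\mu_{k+1}}(x_k)).$$

Thus $x_k\in Z_{\mu_{k+1}}(2)$. The function $F_{\mu_{k+1}}$ is bounded from below by $\varphi(\inf g_\alpha)$. Theorem 2.2 gives $x_{k+1}\in Z_{\mu_{k+1}}(1)$ with

$$\|x_{k+1}-x_k\|\le F_{\mu_{k+1}}(x_k)-F_{\mu_{k+1}}(x_{k+1})\le F_{\mu_k}(x_k)-F_{\mu_{k+1}}(x_{k+1}).$$

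In particular $g_{\mu_{k+1}}(x_{k+1})\le g_{\mu_k}(x_k)$, so the induction continues.

Summation gives $\sum_k\|x_{k+1}-x_k\|\le V$, and hence $\|x_n-b\|\le V+\|a-b\|$. Now use Proposition 3.1 with $R=2$. Applied to $F_{\mu_{k+1}}$, it joins $x_k$ to $x_{k+1}$. Applied to $F_\alpha$, it joins $x_n$ to $b$. □

*Proof of Theorem 4.1.* We may assume that $\overline x=0$ and $\Phi(0)=0$.

If $v=0$, condition (1.2) only asks that $\partial\Phi(x(t))\ne\emptyset$. By the Brøndsted–Rockafellar theorem [4], the domain of $\partial\Phi$ is dense in that of $\Phi$. It suffices to choose points of this domain with norms at most $2^{-j}$ and to join them by Proposition 3.1.

If $v\in\operatorname{cl}(\mathbb R_+\partial\Phi(0))$, the constant curve works. After rescaling $v$ and $\omega$, we may therefore assume that

$$\|v\|=1,\qquad v\notin\operatorname{cl}(\mathbb R_+\partial\Phi(0)).\tag{4.1}$$

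Define

$$w(r)=\frac23\int_{1/6}^{1/3}\min\{\omega(rs),1\}\,ds,\qquad W(r)=\int_0^rw(s)\,ds,\qquad f(x)=W(\|x\|)-\langle v,x\rangle.$$

Then $w$ is a continuous modulus, and

$$\min\{\omega(r/6),1\}\le9w(r)\le\min\{\omega(r/3),1\}.\tag{4.2}$$

So $1/w$ is integrable near $0$ whenever $1/\omega$ is. The function $f$ is convex and $2$-Lipschitz, and $\partial f(x)\subset-v+w(\|x\|)\mathbb B^*$. For any choice of $\Psi$, the sum rule therefore gives

$$d(v,\mu\,\partial\Psi(x))\le|\partial g_\mu|(x)+w(\|x\|).\tag{4.3}$$

Since $W(r)/(1+r)$ is positive and nondecreasing for $r>0$, we also have

$$\sup\{r\ge0:\ W(r)\le\delta(1+r)\}\to0\qquad\text{as }\delta\downarrow0.\tag{4.4}$$

Write $v=\lim v_n$, where $v_n=\nu_nx_n^*$, $\nu_n\ge0$, $x_n^*\in\partial\Phi(x_n)$ and $x_n\to0$. Along a subsequence, $\nu_n\to\nu\in[0,+\infty]$. A finite positive $\nu$ would give $v/\nu\in\partial\Phi(0)$, contrary to (4.1). Two cases remain.

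*Case (a): $\nu=+\infty$.* Here $x_n^*\to0$, so $0\in\partial\Phi(0)$ and $\Phi\ge0$. Take

$$\Psi=\Phi,\qquad I=\,]-\infty,0[,\qquad\varphi'(s)=\frac1{w(-s)}.$$

By (4.1), $0\notin\partial g_\mu(0)=\mu\,\partial\Phi(0)-v$. Hence $\inf g_\mu<0$ for every $\mu>0$.

Let $\rho(\mu)=\sup\{\|x\|:g_\mu(x)\le0\}$, a nonincreasing function of $\mu$. For $\mu\ge\nu_n$, the subgradient inequality gives $\mu\Phi(x)\ge\langle v_n,x-x_n\rangle$. Thus $g_\mu(x)\le0$ implies

$$W(\|x\|)\le\|v-v_n\|\,\|x\|+\|v_n\|\,\|x_n\|.$$

By (4.4), $\rho(\mu)\to0$ as $\mu\to+\infty$. Moreover,

$$g_\mu(x)\ge-\|x\|,\qquad\text{so that}\qquad\inf g_\mu\ge-\rho(\mu).\tag{4.5}$$

Choose an increasing sequence $(\mu_j)$ with $\rho(\mu_j)\le2^{-j}$. If $1/\omega$ is integrable near $0$, require also that $\int_0^{\rho(\mu_j)}dr/w(r)\le2^{-j}$. Theorem 2.2 applied to $F_{\mu_j}$ gives a point $z_j\in Z_{\mu_j}(1)$. Join $z_{j+1}$ to $z_j$ by Lemma 4.2, with $\beta=\mu_{j+1}$ and $\alpha=\mu_j$.

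Each point $x$ of this arc belongs to $Z_\mu(8)$ for some $\mu\ge\mu_j$. Hence $\|x\|\le2^{-j}$, and (4.2), (4.3) and (4.5) give

$$d(v,\mu\,\partial\Phi(x))\le8w(-g_\mu(x))+w(\|x\|)\le9w(\|x\|)\le\omega(\|x\|).$$

The arcs shrink to $0$, so their concatenation, completed by the point $0$, is an $\omega$-curve. In the integrable case the $j$-th arc has $V\le2^{-j}$, so its length is at most $12\cdot2^{-j}$. The total length is finite.

*Case (b): $\nu=0$.* For $x\in\operatorname{dom}\Phi$ and large $n$, lower semicontinuity gives $\langle v_n,x-x_n\rangle\le\nu_n(\Phi(x)+1)$. Hence

$$\langle v,x\rangle\le0\qquad\text{on }\operatorname{dom}\Phi.\tag{4.6}$$

If $\partial\Phi(0)$ contained some $y^*$, it would contain $y^*+\mathbb R_+v$, contrary to (4.1). So $\partial\Phi(0)=\emptyset$. It follows that $|\partial\Phi|(x)\to+\infty$ as $x\to0$. It also follows that $[\Phi<0]$ is nonempty, and by convexity its closure contains $0$.

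We replace $\Phi$ by a barrier. For $s<0$, put

$$\delta(s)=\min\{-s,\ d(0,[\Phi\le s])\},\qquad k(s)=2\int_{1/2}^1\frac{d\tau}{\delta(\tau s)},\qquad\chi(s)=\exp\int_{-1}^sk(\tau)\,d\tau.$$

The function $\delta$ is positive and nonincreasing. Thus $k$ is continuous and nondecreasing, with $k\ge1/\delta$. Consequently $\chi$ is convex and increasing, and $\chi(0^-)=\chi'(0^-)=+\infty$. Extend $\chi$ by $+\infty$ and let $\Psi=\chi\circ\Phi$. By Lemma 2.3, $\Psi\in\Gamma_0(X)$, and on its domain $[\Phi<0]$ we have

$$\partial\Psi(x)=k(\Phi(x))\,\Psi(x)\,\partial\Phi(x),\qquad k(\Phi(x))\ge\frac1{\|x\|}.\tag{4.7}$$

By (4.6), $g_\mu\ge W(\|\cdot\|)+\mu\Psi$. Since $\Psi\ge1$ near $0$, the number $m(\mu)=\inf g_\mu$ is positive. The function $m$ is nondecreasing and concave, hence continuous on $]0,+\infty[$. Also $m(0^+)=\inf_{[\Phi<0]}f=0$. For large $j$, we can therefore choose a decreasing sequence $(\mu_j)$ with $m(\mu_j)=2^{-j}$.

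Set $\varepsilon_j=w(2^{-j-1})$. Theorem 2.2 gives $z_j$ with

$$g_{\mu_j}(z_j)\le2^{1-j},\qquad|\partial g_{\mu_j}|(z_j)\le\varepsilon_j.$$

We have $W(\|z_j\|)\le2^{1-j}$ and $W(r)\ge(r-2^{-j-1})\varepsilon_j$. Hence

$$z_j\to0,\qquad\|z_j\|\le2^{-j-1}+2^{1-j}/\varepsilon_j.$$

Join $z_j$ to $z_{j+1}$ by Lemma 4.2, with $I=\mathbb R$, $\varphi(s)=s/\varepsilon_j$, $\beta=\mu_j$ and $\alpha=\mu_{j+1}$. Here $V\le2^{1-j}/\varepsilon_j$. If $1/\omega$ is integrable near $0$, then $\sum2^{-j}/\varepsilon_j<+\infty$, and the lengths of these arcs are summable.

It remains to check (1.2). A point $x$ of the $j$-th arc satisfies $|\partial g_\mu|(x)\le8\varepsilon_j$ for some $\mu\in[\mu_{j+1},\mu_j]$. By (2.1),

$$W(\|x\|)\le g_\mu(x)\le2^{1-j}+8\varepsilon_j\|x-z_j\|.$$

So the arcs shrink to $0$, by (4.4). Discarding finitely many of them, we may assume that $|\partial\Phi|\ge2$ on all of them. By (4.3),

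$$d(v,\mu\,\partial\Psi(x))\le8\varepsilon_j+w(\|x\|)\le1.\tag{4.8}$$

Hence $\mu|\partial\Psi|(x)\le2$, and (4.7) yields $\mu\Psi(x)\le\|x\|$. Therefore

$$2^{-j-1}\le m(\mu)\le g_\mu(x)\le3\|x\|,$$

which gives $\varepsilon_j\le w(3\|x\|)$. From (4.7), (4.8) and (4.2), we conclude that

$$d(v,\mathbb R_+\partial\Phi(x))\le9w(3\|x\|)\le\omega(\|x\|).$$

Concatenating the arcs completes the proof. □

*Remark 4.3.* Suppose that $X$ is reflexive, that $\overline x\in\operatorname{int}(\operatorname{dom}\Phi)$ and that $v\ne0$. Then the curve can be kept outside $S$ for $t>0$, like the sequences in [5, Theorem 3.5]. Indeed, apply Theorem 4.1 to $(\Phi-\Phi(\overline x))_+^2$, which has the same sublevel set $S$. Near $\overline x$, its subdifferential is $\{0\}$ on $S$ and a positive multiple of $\partial\Phi$ off $S$. An initial arc of the resulting curve has the required properties.

## 5. A smooth counterexample in the plane

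In this section $\mathbb R^2$ carries its Euclidean norm. If $\operatorname{argmin}\Phi=\{0\}$, then every vector is normal to $[\Phi\le\Phi(0)]$ at $0$.

**Theorem 5.1.** *Let $\omega$ be a modulus with $\int_0^1dr/\omega(r)=+\infty$. There is a convex function $\Phi\in\mathcal C^\infty(\mathbb R^2)$, with $\operatorname{argmin}\Phi=\{0\}$, which has the following properties. Let $x:[0,1]\to\mathbb R^2$ be any continuous curve vanishing exactly at $t=0$, and put*

$$\mathbf n(t)=\frac{\nabla\Phi(x(t))}{\|\nabla\Phi(x(t))\|},\qquad t>0.$$

*(i) If there are $v\ne0$ and $C>0$ such that*

$$d\big(v,\mathbb R_+\nabla\Phi(x(t))\big)\le C\,\omega(C\|x(t)\|)$$

*for all small $t>0$, then $x$ has infinite length.*

*(ii) If $x$ has finite length, then $\mathbf n$ has infinite variation.*

*(iii) The vectors $\mathbf n(t)$ and $x(t)/\|x(t)\|$ cannot both converge as $t\downarrow0$.*

An $\omega$-curve for a nonzero $v$ cannot return to the origin, where $\nabla\Phi=0$. Thus (i) applies to all such curves.

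As in [2, 3, 11], we prescribe oscillating level curves first and find the function afterwards. Ours are nearly circular and carry a small travelling wave. A wave of frequency $n$ at radius $r$ forces about $n^2$ oscillations of size $r/n$ on any curve whose angular error is much smaller than $1/n$. The resulting length is of order $nr$.

*Proof.* **Step 1: the frequencies.** Let $r_j=2^{-j}$ for $j\ge1$. We choose integers $n_j\ge24$ such that

$$\sum_jn_jr_j=+\infty,\qquad n_j\,\omega(Cr_j)\to0\ \text{ for every }C>0,\qquad n_j=24\ \text{ infinitely often}.\tag{5.1}$$

For each integer $k\ge1$, the series $\sum_jr_j/\omega(kr_j)$ diverges, because

$$\int_{kr_j}^{2kr_j}\frac{dr}{\omega(r)}\le\frac{kr_j}{\omega(kr_j)}.$$

We can therefore choose successive finite blocks of indices $J_1,J_2,\dots$, with a gap after each block, such that

$$\frac1{k\,\omega(kr_j)}\ge24\quad(j\in J_k),\qquad\sum_{j\in J_k}\frac{r_j}{k\,\omega(kr_j)}\ge1.$$

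Set $n_j=\lceil1/(k\,\omega(kr_j))\rceil$ on $J_k$, and $n_j=24$ outside the blocks. For $j\in J_k$ and $k\ge C$, we have $n_j\,\omega(Cr_j)\le2/k$. This proves (5.1).

**Step 2: the level curves.** Fix a smooth function $\zeta:\mathbb R\to[0,1]$ with support in $]1,2[$, equal to $1$ on $[4/3,5/3]$, and with $|\zeta'|\le4$. Define

$$\sigma(r,\theta)=r+\frac{r_j}{10n_j^2}\,\zeta\Big(\frac r{r_j}\Big)\cos\Big(n_j\theta-\frac{n_j^2r}{r_j}\Big)\qquad\text{for }r_j\le r\le2r_j.$$

Set $\sigma(r,\theta)=r$ for $r=0$ and for $r\ge1$. On $r>0$, the function $\sigma$ is smooth, and direct differentiation gives

$$\sigma_r\ge\frac12,\qquad\sigma+\sigma_{\theta\theta}\ge\frac r2,\qquad|\sigma-r|\le\frac r{10},\qquad|\sigma_\theta|\le\frac r{10}.\tag{5.2}$$

Write $u(\theta)=(\cos\theta,\sin\theta)$. Since $\sigma+\sigma_{\theta\theta}>0$, the function $\sigma(r,\cdot)$ is the support function of the smooth strictly convex body

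$$K_r=\{x:\ \langle x,u(\theta)\rangle\le\sigma(r,\theta)\text{ for all }\theta\}.$$

Its boundary point with outer normal $u(\theta)$ is

$$P(r,\theta)=\sigma(r,\theta)\,u(\theta)+\sigma_\theta(r,\theta)\,u'(\theta);$$

see [10, Section 2.5]. By (5.2), $r/2\le\|P(r,\theta)\|\le2r$.

For $x\ne0$, the quantity $\max_\theta(\langle x,u(\theta)\rangle-\sigma(r,\theta))$ decreases continuously and strictly from $\|x\|$ to $-\infty$ as $r$ increases. Thus $x$ lies on the boundary of exactly one $K_r$. Moreover,

$$P_r=\sigma_ru+\sigma_{r\theta}u',\qquad P_\theta=(\sigma+\sigma_{\theta\theta})u'.$$

Hence $P$ is a diffeomorphism from $]0,+\infty[\,\times(\mathbb R/2\pi\mathbb Z)$ onto $\mathbb R^2\setminus\{0\}$. Denote its inverse by $(r(x),\theta(x))$, and put $r(0)=0$. The last formulae show that $\nabla r(x)$ is a positive multiple of $u(\theta(x))$.

**Step 3: the function.** We use the de Finetti–Fenchel criterion, recalled in [3, Section 2.1]: the support functions must be concave with respect to the level. Choose a smooth $M\ge0$ on $]0,+\infty[$ with $M(r)\ge\sigma_{rr}/\sigma_r$ for all $\theta$, and put

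$$\chi(r)=\int_0^r\exp\Big(\int_1^sM(\tau)\,d\tau\Big)ds.$$

This is an increasing homeomorphism of $\mathbb R_+$, smooth on $]0,+\infty[$, and

$$\frac{\partial}{\partial r}\Big(\frac{\sigma_r}{\chi'}\Big)=\frac{\sigma_{rr}-M\sigma_r}{\chi'}\le0.$$

So $\lambda\mapsto\sigma(\chi^{-1}(\lambda),\theta)$ is concave on $\mathbb R_+$ for each $\theta$. The function $\Phi_1(x)=\chi(r(x))$ is therefore convex, since its epigraph is

$$\{(x,\lambda):\ \lambda\ge0,\ \langle x,u(\theta)\rangle\le\sigma(\chi^{-1}(\lambda),\theta)\text{ for all }\theta\}.$$

To obtain smoothness at the origin, take a smooth convex function $h$ which vanishes on $\mathbb R_-$ and has $h'>0$ on $]0,+\infty[$. Each function $h(\Phi_1-1/i)$ is convex. It is also smooth on $\mathbb R^2$, because it vanishes near $0$. Set

$$\Phi=\sum_{i\ge1}c_i\,h(\Phi_1-1/i),$$

where $c_i>0$ is so small that the $i$-th term has $\mathcal C^i$ norm at most $2^{-i}$ on the disc of radius $i$. Then $\Phi$ is smooth, convex, zero at $0$ and positive elsewhere, and

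$$\frac{\nabla\Phi(x)}{\|\nabla\Phi(x)\|}=u(\theta(x))\qquad\text{for }x\ne0.\tag{5.3}$$

**Step 4: crossing a ring.** Let $T(x)=\langle x,u'(\theta(x))\rangle=\sigma_\theta(r(x),\theta(x))$. On the ring $A_j=\{x:\ 4r_j/3\le r(x)\le5r_j/3\}$, we have

$$\|x\|\le4r_j,\qquad T(x)=-\frac{r_j}{10n_j}\sin\Big(n_j\theta(x)-\frac{n_j^2r(x)}{r_j}\Big).\tag{5.4}$$

Let $x(\cdot)$ be a curve as in the statement, and suppose that $\mathbf n(t)\to u(\theta_0)$ as $t\downarrow0$. By (5.3), there is a continuous determination $\theta(t)$ of $\theta(x(t))$ which tends to $\theta_0$.

For large $j$, let $b_j$ be the first time at which $r(x(t))=5r_j/3$. Let $a_j$ be the last earlier time at which $r(x(t))=4r_j/3$. The curve stays in $A_j$ on $[a_j,b_j]$. These intervals are pairwise disjoint, and $b_j\to0$.

For large $j$, we have $|\theta(t)-\theta_0|\le1$ on $[a_j,b_j]$. The argument of the sine in (5.4) then changes between $a_j$ and $b_j$ by at least

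$$n_j^2/3-2n_j\ge n_j^2/4.$$

By the intermediate value theorem, there are times $t_0<\dots<t_p$ in $[a_j,b_j]$ such that

$$p\ge\frac{n_j^2}{4\pi}-2\ge\frac{n_j^2}{20},\qquad T(x(t_i))=\pm\frac{r_j}{10n_j}\ \text{ with alternating signs}.\tag{5.5}$$

**Step 5: conclusion.**

(i) Write $v=\|v\|u(\theta_0)$. For small $t$, the distance in the hypothesis is less than $\|v\|$. The angle between $\mathbf n(t)$ and $v$ is then acute, and the distance equals $\|v\|$ times its sine. Thus Step 4 applies, and there is $C'>0$ such that

$$|\theta(t)-\theta_0|\le C'\omega(4Cr_j)\qquad\text{on }[a_j,b_j]$$

for large $j$. By (5.1), this bound is eventually at most $1/(80n_j)$. From (5.4) we obtain

$$\big|\langle x(t),u'(\theta_0)\rangle-T(x(t))\big|\le\frac{r_j}{20n_j}\qquad\text{on }[a_j,b_j].$$

Together with (5.5), this gives $\|x(t_{i+1})-x(t_i)\|\ge r_j/(10n_j)$. The length of the curve on $[a_j,b_j]$ is therefore at least $n_jr_j/200$. By (5.1), the total length is infinite.

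(ii) Suppose that both $x$ and $\mathbf n$ have finite variation. Then $\mathbf n$ converges at $0$, so Step 4 applies. The function $T(x(t))$ is the scalar product of $x(t)$ with the rotation of $\mathbf n(t)$ by $\pi/2$, so it has finite variation. But (5.5) shows that its variation on $[a_j,b_j]$ is at least $n_jr_j/100$. This contradicts (5.1).

(iii) If both vectors converged, so would $T(x(t))/\|x(t)\|$. For each large $j$ with $n_j=24$, formulae (5.4) and (5.5) show that this quotient takes a value at least $1/960$ and a value at most $-1/960$ on $[a_j,b_j]$. This is a contradiction. □

*Remark 5.2.* Along the curve $r\mapsto P(r,\theta_0)$, the gradient direction is exactly $u(\theta_0)$. Theorem 4.1 provides another curve, of finite length, along which this direction tends to $u(\theta_0)$. So finite variation can be had for the direction or for the point. By (ii), it cannot be had for both. By (iii), no segment and no regular $\mathcal C^1$ arc issuing from the origin realizes a nonzero normal.

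## 6. Extension to Banach spaces and the integral test

We can now prove (1.3).

**Theorem 6.1.** *Let $X$ be a Banach space with $\dim X\ge2$, and let $\omega$ be a modulus. The following assertions are equivalent.*

*(a) $\int_0^1dr/\omega(r)<+\infty$.*

*(b) For every $\Phi\in\Gamma_0(X)$, every $\overline x\in\operatorname{dom}\Phi$ and every $v\in\limsup_{x\to\overline x}\mathbb R_+\partial\Phi(x)$, there is an $\omega$-curve of finite length.*

*(c) The conclusion of (b) holds whenever $\Phi$ is finite and continuous and $\overline x$ is its unique minimizer.*

*If $X$ is reflexive, the upper limit can be replaced by the normal cone to $[\Phi\le\Phi(\overline x)]$ at $\overline x$. If $X$ is a Hilbert space, (c) can be restricted to functions of class $\mathcal C^\infty$.*

*Proof.* Theorem 4.1 gives (a) $\Rightarrow$ (b), and (b) $\Rightarrow$ (c) is clear. The statement on reflexive spaces follows from Theorem 2.1.

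Suppose that (a) fails, and let $\Phi_0$ be the function of Theorem 5.1. Identify $X$ isomorphically with $\mathbb R^2\times Z$, where $Z$ is a closed subspace of codimension two, and set

$$\Phi(y,z)=\Phi_0(y)+\|z\|^2.$$

This function is convex and continuous, with unique minimizer $0$. It is smooth when $X$ is a Hilbert space. Its subgradients at $(y,z)$ have the form $(\nabla\Phi_0(y),z^*)$ with $\|z^*\|=2\|z\|$. The points $(P(r,0),0)$ show that $v=(u(0),0)$ belongs to $\limsup_{x\to0}\mathbb R_+\partial\Phi(x)$.

Let $x(t)=(y(t),z(t))$ be an $\omega$-curve for $(\Phi,0,v)$. For each small $t>0$, there is $\mu>0$ with

$$\mu\|\nabla\Phi_0(y(t))\|\ge\tfrac12,\qquad2\mu\|z(t)\|\le1.$$

Hence $y(t)\ne0$ and

$$\|z(t)\|\le\|\nabla\Phi_0(y(t))\|\le L\|y(t)\|,$$

where $L$ is a Lipschitz constant of $\nabla\Phi_0$ near $0$. Restricting the functionals in (1.2) to $\mathbb R^2$, we obtain a constant $C$ such that

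$$d\big(u(0),\mathbb R_+\nabla\Phi_0(y(t))\big)\le C\,\omega(C\|y(t)\|)$$

for small $t>0$. By Theorem 5.1(i), $y$ has infinite length. So does $x$, and (c) fails. □

## 7. Application to penalization paths

Let $h:X\to\mathbb R$ be differentiable with locally Lipschitz derivative, and consider the minimization of $h$ over $S=[\Phi\le\Phi(\overline x)]$. The residual in the Lagrange multiplier equation at $x$ is

$$\mathcal R_h(x)=d\big(-h'(x),\mathbb R_+\partial\Phi(x)\big).$$

It vanishes at all stationary points of the penalized functions $h+\mu\Phi$, $\mu>0$.

**Corollary 7.1.** *(i) Let $X$ be reflexive, $\Phi\in\Gamma_0(X)$, and let $\overline x\in\operatorname{dom}\Phi$ be a local minimizer of $h$ on $S$. For every modulus $\omega$ with $\int_0^1dr/\omega(r)<+\infty$, there is a curve of finite length with $x(0)=\overline x$ and*

$$\mathcal R_h(x(t))\le\omega(\|x(t)-\overline x\|)\qquad\text{for }t>0.$$

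*(ii) There is a convex $\Phi\in\mathcal C^\infty(\mathbb R^2)$, with $\operatorname{argmin}\Phi=\{0\}$, such that the following holds for every $h$ as above with $\nabla h(0)\ne0$. Any continuous curve which vanishes exactly at $t=0$ and satisfies*

$$\mathcal R_h(x(t))=O\Big(\|x(t)\|\log\frac1{\|x(t)\|}\Big)\qquad\text{as }t\downarrow0$$

*has infinite length. In particular, for every $a\ne0$, the Tikhonov path*

$$\mu\mapsto\operatorname{argmin}\big\{\mu\Phi+\tfrac12\|\cdot-a\|^2\big\},\qquad\mu\ge1,$$

*has infinite length.*

*Proof.* (i) The vector $v=-h'(\overline x)$ belongs to $N_S(\overline x)$. Take an $(\omega/2)$-curve of finite length from Theorem 4.1. Since

$$\frac r{\omega(r)}\le\int_0^r\frac{ds}{\omega(s)}\to0\qquad\text{as }r\downarrow0,$$

we have $\|h'(x)-h'(\overline x)\|\le\frac12\omega(\|x-\overline x\|)$ near $\overline x$. An initial arc of the curve has the required property.

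(ii) Apply Theorem 5.1 with $\omega(r)=r\log(e/r)$ on $]0,1]$ and $\omega=1$ on $[1,+\infty[$. For $v=-\nabla h(0)$, we have

$$d(v,\mathbb R_+\nabla\Phi(x))\le\mathcal R_h(x)+O(\|x\|),$$

so Theorem 5.1(i) gives the first assertion. For the second, take $h=\frac12\|\cdot-a\|^2$. The Tikhonov path is continuous, tends to the unique minimizer $0$, and has zero residual. It never meets $0$, because $\mathcal R_h(0)=\|a\|>0$. □

Compared with the examples of [3, 11], the infinite length here persists when the center of the regularization is moved, when the quadratic is replaced by any smooth function that is not critical at the minimizer, and when a residual of order $r\log(1/r)$ is allowed.
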